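\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Nv}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\jb}{\langle\beta\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifying the input of a two-sided L\'evy-driven queue\\
from finitely many transient workload distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

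\begin{abstract}
\noindent
We consider a queue with known initial workload, fed by a L\'evy process that may jump in both directions, and ask whether finitely many one-dimensional distributions of the workload determine the input. Suppose that the input has upward jumps or paths of unbounded variation. If its upward jumps have all exponential moments, then the workload distribution at \emph{one} deterministic time determines it among all L\'evy processes. Without any moment condition, it is determined by the distributions at \emph{four} successive epochs, built from three exponential intervals and a deterministic one. For an initially empty queue these are statements about the supremum of a L\'evy process. They are finite versions of a theorem, conjectured by Chaumont and Doney and proved by Kwa\'snicki, that uses all times. We also show that a single exponential moment is not enough in the first result, and that exponential intervals alone are not enough in the second.
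\end{abstract}

\section{Introduction}

Let $X=\{X_t\}_{t\ge0}$ be a L\'evy process. The workload of the queue with input $X$ and initial content $x\ge0$ is
\[
\Q_t=x+X_t+L_t,\qquad L_t:=\Big(-x-\inf_{0\le s\le t}X_s\Big)^+ .
\]
If $x=0$, then $\Q_t$ is distributed as $\sup_{s\le t}X_s$. Transient analysis derives the distribution of $\Q_t$ from the law of $X$. This paper goes in the opposite direction.

Our starting point is the work of Starreveld, Bekker and Mandjes \cite{SBM}. For spectrally one-sided input they compute the workload at sums of independent exponential variables, and they use such sums as a substitute for a deterministic time. They close by asking about two-sided input, and about inferring the input from finitely many successive workload observations. We address the identifiability question at the intersection of the two. The data are of the weakest natural kind: the \emph{marginal} distributions of the workload at a few epochs. Such data arise when a system is restarted every day and only the closing backlog is recorded. They are distributions on one half-line, whereas the unknown L\'evy measure lives on two, and downward jumps are partly hidden by the reflection.

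Our main contribution consists of two uniqueness theorems. Both apply when $X$ has upward jumps or unbounded variation, which is the same as saying that $\Q_t$ is unbounded. In both, the competing input is an arbitrary L\'evy process and the initial workload is known.
\begin{itemize}
\item[$\circ$] If $\E e^{\beta X_1}<\infty$ for all $\beta>0$, then the distribution of $\Q_t$ for a single $t>0$ determines $X$ (Thm.~\ref{thm:one}). Nothing is assumed about the downward jumps. When $\Q_t$ is bounded and not identically zero, we describe exactly what is determined.
\item[$\circ$] With no moment assumption, $X$ is determined by the distributions of the workload at
\[
T_1,\qquad T_1+T_2,\qquad T_1+T_2+t,\qquad T_1+T_2+t+T_3,
\]
where the $T_i$ are independent exponential variables with known rates (Thm.~\ref{thm:four}).
\end{itemize}
Thm.~\ref{thm:limits} marks the limits of these results. In particular, there are inputs that are determined by the workload at one deterministic time but not by the workload at any finite number of successive exponential epochs.

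The proofs share one mechanism. Let $\Phi$ be the cumulant of $X$. At complex arguments where $\re\Phi(\beta)$ is large, the transform $\E e^{\beta\Q_t}$ is close to $e^{\beta x+t\Phi(\beta)}$. Two inputs with the same workload distribution therefore have cumulants that nearly agree there, modulo $2\pi i/t$. The main work is to turn this into equality without an assumption on the growth of $\Phi$.

The closest earlier result is due to Kwa\'snicki \cite{Kwa}, who proved a conjecture of Chaumont and Doney \cite{CD}: a random walk that can move upwards is determined by its upward space-time Wiener--Hopf factor. It follows that a L\'evy process that can move upwards is determined by the distributions of its supremum at \emph{all} times. We borrow from \cite{Kwa} the use of functions of bounded type in this kind of problem; the underlying notion of pseudocontinuation is treated in \cite{DSS}. Thm.~\ref{thm:one} also has a classical counterpart without reflection. Rossberg \cite{Ros} and Ibragimov \cite{Ibr} showed that the normal law, and more generally an infinitely divisible law with an unbounded superexponential tail, is determined among infinitely divisible laws by that tail. This does not cover the supremum, which need not be infinitely divisible and depends on all the $X_s$ with $s\le t$. Finally, statistical work such as \cite{JK,RBM} deals with spectrally positive input and uses the transitions between consecutive observations, which are not available here.

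Section~\ref{sec:pre} fixes the notation and collects the tools. Section~\ref{sec:main} states the results and Section~\ref{sec:ex} illustrates them. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Model, Notation, and Preliminaries}\label{sec:pre}

Throughout, $x\ge0$ and $t>0$ are fixed. Besides $X$ we consider a second L\'evy input $\tilde X$, started from the same workload $x$, and we mark its attributes by a tilde. Random epochs are independent of the input. The letter $C$ stands for finite positive constants that may depend on $X$, $\tilde X$, $x$ and $t$.

\subsection{Classes of input processes}

Let $\Pi$ be the L\'evy measure of $X$. For $\beta\in i\R$ and an epoch $S$ we write
\[
\Phi(\beta):=\log\E e^{\beta X_1},\qquad F_S(\beta):=\E_x e^{\beta\Q_S},\qquad D:=\Phi-\tilde\Phi .
\]
Put $\Hb:=\{\re\beta>0\}$ and $\jb:=1+|\beta|$. We write $X\in\mathscr E$ if $\E e^{\beta X_1}<\infty$ for all $\beta>0$, which is a condition on the large upward jumps only. In that case $\Phi$, and by Doob's inequality also $F_t$, is analytic in $\Hb$ and continuous on $\overline\Hb$.

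We write $X\in\mathscr B$ if $X$ has bounded variation and no upward jumps. Let $c\in(-\infty,\infty]$ be the right endpoint of the support of $X_1$. It is finite precisely when $X\in\mathscr B$, and then it is the drift of $X$ \cite[Section 24]{Sato}. For $X\in\mathscr E$ we have $\Phi(\beta)/\beta\to c$ as $\beta\to\infty$. The right endpoint of the support of $\Q_t$ is
\begin{equation}\label{eq:m}
m=(x+ct)^+ .
\end{equation}

\begin{definition}
For $0<z<\infty$ we write $X\sim_z\tilde X$ if $X$ and $\tilde X$ have the same law after every jump $y$ has been replaced by $\max\{y,-z\}$.
\end{definition}

By the L\'evy--Khintchine formula, $X\sim_z\tilde X$ is equivalent to
\begin{equation}\label{eq:sim}
D(\beta)=\int_{(-\infty,-z]}e^{\beta y}\,(\Pi-\tilde\Pi)(\dd y),\qquad \beta\in i\R .
\end{equation}
In that case we can couple the two inputs as
\begin{equation}\label{eq:couple}
X=Y+J,\qquad \tilde X=Y+\tilde J .
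\end{equation}
Here $J$ and $\tilde J$ are compound Poisson processes with common jump epochs and with jumps in $(-\infty,-z]$, and $Y$ is a L\'evy process independent of them.

\subsection{The transform of the workload}

Let $L^{\rm c}$ be the continuous part of $L$. For $\beta\in\overline\Hb$ define
\[
G_s(\beta):=\E_x\Big[\beta L^{\rm c}_s+\sum_{u\le s}\big(1-e^{-\beta\Delta L_u}\big)\Big],
\]
which is nondecreasing in $s$ when $\beta$ is real. For $q\in\mathbb C$ and $q>0$, respectively, put
\[
\Gamma(\beta,q):=e^{-\beta x}\int_{(0,t]}e^{-qs}\,\dd G_s(\beta),\qquad
V(\beta,q):=1+e^{-\beta x}\int_{(0,\infty)}e^{-qs}\,\dd G_s(\beta).
\]
The next lemma follows from the Kella--Whitt martingale \cite{KW} and the Wiener--Hopf factorization. It is proved in Section~\ref{sec:lem}.

\begin{lemma}\label{lem:rep}
Let $X$ be any L\'evy process.
\begin{enumerate}
\item[(a)] For $\beta\in\overline\Hb$ and $u\ge1$ we have $\int e^{-us}\,|\dd G_s(\beta)|\le C\jb u^{-1/2}$. The function $\Gamma$ is continuous on $\overline\Hb\times\mathbb C$ and analytic in the interior, and
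\begin{align}
|\Gamma(\beta,q)|&\le C\jb\, e^{-x\re\beta}(\re q)^{-1/2}&&(\re q\ge1),\label{eq:G1}\\
|e^{tq}(1+\Gamma(\beta,q))|&\le C\jb\, e^{t(\re q)^+}&&(q\in\mathbb C).\label{eq:G2}
\end{align}
\item[(b)] For $\beta\in i\R$, and for all $\beta\in\overline\Hb$ if $X\in\mathscr E$,
\begin{equation}\label{eq:rep}
F_t(\beta)=e^{\beta x+t\Phi(\beta)}\big(1+\Gamma(\beta,\Phi(\beta))\big).
\end{equation}
If $X\in\mathscr E$, then for real $\beta\ge1$ with $\Phi(\beta)\ge1$,
\begin{equation}\label{eq:real}
\big|F_t(\beta)-e^{\beta x+t\Phi(\beta)}V(\beta,\Phi(\beta))\big|\le C\beta .
\end{equation}
\item[(c)] Let $S$ be a nonnegative constant plus a finite, possibly empty, sum of independent exponential variables. Let $T$ be exponential with rate $q$ and independent of $S$. Then
\begin{equation}\label{eq:step}
(q-\Phi)F_{S+T}=qF_S+N\qquad\text{on }i\R,
\end{equation}
where $N$ is analytic in $\Hb$, continuous on $\overline\Hb$, and $O(\jb)$.
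\item[(d)] With $T$ as in (c), $I:=\inf_{s\le T}X_s$ and $\beta\ge0$,
\begin{equation}\label{eq:V}
V(\beta,q)=\frac{\E e^{\beta\max\{I,-x\}}}{\E e^{\beta I}} .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Spectrally negative input}

Suppose that $X$ has no upward jumps and that $c>0$. Let $\Psi$ be the right inverse of $\Phi$, and let $W^{(q)}$ and $Z^{(q)}(y)=1+q\int_0^yW^{(q)}(u)\,\dd u$ be the scale functions. Let $T$ be exponential with rate $q$, and let $\sigma_y$ be the first time the workload exceeds $y$. Pistorius \cite{Pis} proved that
\begin{equation}\label{eq:pis}
\Pb_x(\Q_T\in\dd y)=\big(\Psi(q)e^{-\Psi(q)y}Z^{(q)}(x)-qW^{(q)}(x-y)\big)\dd y,
\qquad \E_0e^{-q\sigma_y}=\frac1{Z^{(q)}(y)} ;
\end{equation}
see also \cite[Thm.~2.2]{SBM}. For a pure drift both formulas are immediate. We need two consequences.

First, take $\beta>0$ with $0<\Phi(\beta)<q$. Integrating \eqref{eq:rep} over time gives $(q-\Phi(\beta))F_T(\beta)=qe^{\beta x}V(\beta,q)$. Inserting \eqref{eq:pis} and letting $q\downarrow\Phi(\beta)$, we obtain
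\begin{equation}\label{eq:sn}
e^{\beta x}V(\beta,\Phi(\beta))=\frac{\beta\Phi'(\beta)}{\Phi(\beta)}\,Z^{(\Phi(\beta))}(x).
\end{equation}
Second, before time $\sigma_y$ every jump in $(-\infty,-y]$ empties the queue. By \eqref{eq:couple} and \eqref{eq:pis},
\begin{equation}\label{eq:Z}
X\sim_z\tilde X\quad\Longrightarrow\quad Z^{(q)}(y)=\tilde Z^{(q)}(y)\ \text{ for all }q>0,\ 0\le y\le z .
\end{equation}

\subsection{Tools from function theory}

Besides the two-constants theorem and the three-circles theorem for subharmonic functions \cite{Ran}, we use the following classical facts.
\begin{enumerate}
\item[(F1)] \emph{Phragm\'en--Lindel\"of} \cite[Section 6.2]{Boas}. Let $f$ be analytic in $\Hb$ and continuous on $\overline\Hb$, with $|f(\beta)|\le Ce^{C|\beta|}$ and with $|f|\le M$ on $i\R$. If $\limsup_{\beta\to+\infty}\beta^{-1}\log|f(\beta)|\le a$, then $|f(\beta)|\le Me^{a\re\beta}$ on $\overline\Hb$.
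\item[(F2)] \emph{Beurling--Nevanlinna} \cite[Section 4.5]{Ran}. Let $u\le1$ be subharmonic in the unit disc, with $\inf_{|z|=s}u(z)\le0$ for all $0<s<1$. Then $u(z)\le(4/\pi)\arctan\sqrt{|z|}$.
\item[(F3)] \emph{Riesz--Privalov} \cite[Ch.~10]{Dur}. A bounded analytic function on a Jordan domain with rectifiable boundary vanishes identically if it has nontangential limit $0$ on a set of positive length.
\item[(F4)] \emph{Bounded type} \cite[Ch.~2--3]{Dur}. A quotient of bounded analytic functions in $\Hb$ has finite nontangential limits almost everywhere on $i\R$. Let $\Nv$ be the set of these boundary functions, taken modulo null sets. It is a field, and its nonzero elements are nonzero almost everywhere. If such a quotient $f$ is analytic, then $\log^+|f|$ has a harmonic majorant. In the disc, analytic functions with nonnegative real part belong to the Hardy space $H^{1/2}$, and for $f\in H^{1/2}$ the function $|f|^{1/2}$ is at most the Poisson integral of its boundary values.
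\end{enumerate}

\section{Main Results}\label{sec:main}

\subsection{One deterministic epoch}

It helps to look first at spectrally negative input of unbounded variation, with $x=0$. By \eqref{eq:real} and \eqref{eq:sn},
\[
\frac{F_t(\beta)}\beta=\frac{\Phi'(\beta)}{\Phi(\beta)}e^{t\Phi(\beta)}+O(1),
\qquad\text{so that}\qquad
\int_1^{\Phi(\beta)}\frac{e^{tu}}u\,\dd u=\int_1^\beta\frac{F_t(u)}u\,\dd u+O(\beta)
\]
as $\beta\to\infty$. The distribution of $\Q_t$ thus gives $\Phi(\beta)$ up to an error of order $\beta\Phi(\beta)e^{-t\Phi(\beta)}$. Since $\Phi(\beta)/\beta\to\infty$, this error decays faster than every exponential. By (F1), two different cumulants of this kind cannot be so close.

With upward jumps there is no explicit formula like \eqref{eq:sn}. Moreover, $\Phi$ may grow arbitrarily fast, and then smallness of $D$ on the real axis no longer forces $D$ to vanish. The conclusion nevertheless survives.

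\begin{theorem}\label{thm:one}
Let $x\ge0$ and $t>0$. Let $X\in\mathscr E$, and let $\tilde X$ be an arbitrary L\'evy process.
\begin{enumerate}
\item[(i)] If $X\notin\mathscr B$, then $\Q_t\eqd\tilde\Q_t$ if and only if $X\eqd\tilde X$.
\item[(ii)] If $X\in\mathscr B$ and $m=x+ct>0$, then $\Q_t\eqd\tilde\Q_t$ if and only if $X\sim_m\tilde X$.
\end{enumerate}
\end{theorem}

The only case within $\mathscr E$ that is left out is $\Q_t=0$ almost surely.

\subsection{Four successive epochs}

For general input the transforms exist only on the imaginary axis. Exponential intervals are then useful because \eqref{eq:step} is linear in $\Phi$. Two of them either determine $\Phi$ or force it to have a meromorphic extension to $\Hb$, in the sense of (F4). In the second case the deterministic interval takes over.

Let $T_1,T_2,T_3$ be independent exponential variables with rates $q_1,q_2,q_3>0$, not necessarily distinct, and put
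\[
S_1:=T_1,\qquad S_2:=S_1+T_2,\qquad S_3:=S_2+t,\qquad S_4:=S_3+T_3 .
\]

\begin{theorem}\label{thm:four}
Let $x\ge0$ and $t>0$. Let $X\notin\mathscr B$ and $\tilde X$ be L\'evy processes. If $\Q_{S_i}\eqd\tilde\Q_{S_i}$ for $i=1,2,3,4$, then $X\eqd\tilde X$. If $\Phi\notin\Nv$, then the equalities for $i=1,2$ suffice.
\end{theorem}

\subsection{Limits of identifiability}

\begin{theorem}\label{thm:limits}
Let $x=0$ and $t>0$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there are two different compound Poisson inputs, with negative means and with finite exponential moments of order $\gamma$, such that $\Q_t\eqd\tilde\Q_t$.
\item[(ii)] Let $X$ have no upward jumps, with $c\in(0,\infty]$, and let the support of $\Pi$ be an infinite set. For any $n$ and any independent exponential variables $T_1,\dots,T_n$ there is a different input $\tilde X$ such that $\Q_{T_1+\dots+T_k}\eqd\tilde\Q_{T_1+\dots+T_k}$ for $k=1,\dots,n$.
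\item[(iii)] Let $X\in\mathscr B$ with $c>0$, and let the support of $\Pi$ have infinitely many points below $-ct$. Then there is a different input $\tilde X$ such that $\Q_{S_i}\eqd\tilde\Q_{S_i}$ for $i=1,2,3,4$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

\emph{Brownian input.} Thm.~\ref{thm:one} gives a converse of the reflection principle. If the supremum of a L\'evy process over $[0,1]$ is distributed as the absolute value of a standard normal variable, then the process is a standard Brownian motion.

\medskip\noindent
\emph{Light-tailed jobs or claims.} Take an M/G/1 queue whose service times have all exponential moments, such as M/D/1. The workload distribution at one time determines the arrival rate, the service time distribution and the server speed. It also rules out a Brownian component and downward jumps. In the language of insurance, for such claims the ruin probabilities over a single finite horizon, as a function of the initial capital, determine the risk process.

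\medskip\noindent
\emph{Gamma input.} The Gamma input used in \cite{SBM} has $\Phi(\beta)=-b\log(1-\beta/\gamma)-\rho\beta$ with $b,\gamma>0$, and is not in $\mathscr E$. If $\Phi$ belonged to $\Nv$, then by (F3) its meromorphic extension would be given by the same expression for $0<\re\beta<\gamma$. The logarithmic singularity at $\gamma$ makes this impossible. By Thm.~\ref{thm:four}, the distributions of $\Q_{T_1}$ and $\Q_{T_1+T_2}$, both computed in \cite{SBM}, therefore characterize this input among all L\'evy processes.

\section{Proofs}\label{sec:proofs}

We first prove Lemma~\ref{lem:rep}. The growth estimate in Section~\ref{sec:growth} is the main step towards Thm.~\ref{thm:one}; it is not needed for Thm.~\ref{thm:four}.

\subsection{Proof of Lemma~\ref{lem:rep}}\label{sec:lem}

Put $\ell(s):=\E_x[L_s^{\rm c}+\sum_{u\le s}\min\{1,\Delta L_u\}]$. Let $\lambda_1$ be the rate of the jumps of $X$ below $-1$. Each of these contributes at most $1$ to the sum. They cut time into periods. Within a period, $L$ increases by at most the largest drop of $X^\circ$ below its value at the start of the period, where $X^\circ$ is $X$ without its jumps of absolute size larger than $1$. The process $X^\circ$ is a linear drift plus a square-integrable martingale. By the strong Markov property and Doob's inequality,
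\[
\ell(s)\le\lambda_1s+C(1+\lambda_1s)(s+\sqrt s)\le C(\sqrt s+s^2).
\]
For $\beta\in\overline\Hb$ and $y\ge0$ we have $|1-e^{-\beta y}|\le2\jb\min\{1,y\}$. Hence $|\dd G_s(\beta)|\le2\jb\,\dd\ell(s)$, which gives the bounds in (a). Continuity and analyticity follow by dominated convergence.

Let $\beta\in i\R$. The regulator increases only when the workload is zero, so the Kella--Whitt local martingale \cite{KW} takes the form
\[
\Phi(\beta)\int_0^se^{\beta\Q_u}\dd u+e^{\beta x}-e^{\beta\Q_s}+\beta L^{\rm c}_s+\sum_{u\le s}\big(1-e^{-\beta\Delta L_u}\big).
\]
It is a martingale, because $\ell(s)<\infty$ provides an integrable bound. Therefore
\begin{equation}\label{eq:ode}
F_s(\beta)=e^{\beta x}+\Phi(\beta)\int_0^sF_u(\beta)\,\dd u+G_s(\beta).
\end{equation}
Solving this linear equation gives \eqref{eq:rep} on $i\R$. If $X\in\mathscr E$, both sides are analytic in $\Hb$ and continuous on $\overline\Hb$, so they agree on $\overline\Hb$. The left side of \eqref{eq:real} equals $\int_{(t,\infty)}e^{-\Phi(\beta)(s-t)}\dd G_s(\beta)$, which is at most $e^t\int e^{-s}\dd G_s(\beta)\le C\beta$. This proves (b).

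For (c), subtract \eqref{eq:ode} at $S$ from \eqref{eq:ode} at $S+T$ and average over the epochs. The average of $\int_S^{S+T}F_u\,\dd u$ is $F_{S+T}/q$. This gives \eqref{eq:step} with $N=q\,\E[G_{S+T}-G_S]$.

For (d), note that $\Q_T=(X_T-I)+(x+I)^+$. By the Wiener--Hopf factorization \cite[Ch.~6]{Kyp}, $X_T-I$ and $I$ are independent. Hence $F_T(\beta)\,\E e^{\beta I}=q(q-\Phi(\beta))^{-1}\E e^{\beta(x+I)^+}$ on $i\R$. Part (c) with $S=0$ turns this into $e^{\beta x}V(\beta,q)\,\E e^{\beta I}=\E e^{\beta(x+I)^+}$, and this identity extends to $\overline\Hb$. \qed

\subsection{The growth of $D$}\label{sec:growth}

In this subsection $X,\tilde X\in\mathscr E$ and $F_t=\tilde F_t$.

\begin{lemma}\label{lem:close}
There is a constant $C_0$ with the following property. If $\beta\in\overline\Hb$ and $u:=\max\{\re\Phi(\beta),\re\tilde\Phi(\beta)\}\ge C_0\jb^2$, then
\[
|e^{tD(\beta)}-1|\le\min\{\tfrac12,\ C\jb u^{-1/2}\}.
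\]
\end{lemma}

\begin{proof}
Say $u=\re\Phi(\beta)$. For large $C_0$, \eqref{eq:G1} gives $|\Gamma(\beta,\Phi(\beta))|\le\frac12$. By \eqref{eq:rep} for both inputs and \eqref{eq:G2} for $\tilde X$, we get $\frac12e^{tu}\le C\jb e^{t(\re\tilde\Phi(\beta))^+}$. For large $C_0$ this yields $\re\tilde\Phi(\beta)\ge u/2$. Now apply \eqref{eq:G1} to both terms of
\begin{equation}\label{eq:ratio}
e^{tD(\beta)}=\frac{1+\tilde\Gamma(\beta,\tilde\Phi(\beta))}{1+\Gamma(\beta,\Phi(\beta))}.
\end{equation}
\end{proof}

\begin{proposition}\label{prop:type}
We have $|D(\beta)|\le Ce^{C|\beta|}$ on $\overline\Hb$.
\end{proposition}

\begin{proof}
Let
\[
K(\beta):=\int_{(0,\infty)}(e^{\beta y}-1-\beta y)\,\Pi(\dd y),\qquad H:=K-\tilde K .
\]
These functions are entire, and $|K(\beta)|\le K(|\beta|)$. Moreover $K=O(\jb^2)$ for $\re\beta\le0$, and $\Phi-K=O(\jb^2)$ for $\re\beta\ge0$. For $s\ge1$ put
\[
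\Theta(s):=\max\Big\{s,\ \log\max_{|\beta|=s}|H'(\beta)|\Big\}.
\]
For $|\beta|\le s$ we then have
\begin{equation}\label{eq:maj}
\log|H(\beta)|\le2\Theta(s),\qquad\text{and}\qquad\log|D(\beta)|\le C\Theta(s)\ \text{ if }\beta\in\overline\Hb .
\end{equation}
It suffices to show that $\Theta(s)=O(s)$. Suppose that this fails. Then $D\not\equiv0$, since otherwise $H$ would be a polynomial. Also $K+\tilde K\not\equiv0$, so $K+\tilde K$ grows at least exponentially on the positive axis.

We select a radius $r$ and derive incompatible upper and lower bounds on
\[
B:=K(r)+\tilde K(r).
\]

\medskip\noindent
$\circ$ \emph{Step 1: the radius.} We maximize a weighted function, a standard device in proofs of Picard-type theorems; see e.g.\ \cite{Lew}. Fix an absolute constant $\omega\in(0,1)$ such that, in the disc with diameter $[-5,-\frac12]$, the harmonic measure of the slit $[-2,-1]$ is at least $\omega$ at every point of $[-4,-2]$. Fix $p_0\ge8$ with $2^{p_0}\ge2/\omega$, and let $p\ge p_0$. In what follows $p$ is fixed and $R\to\infty$. \emph{Constants $C$ depend on neither $p$ nor $R$.}

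Let $r$ maximize $\Theta(s)s^{-1}(R-s)^p$ over $s\in[1,R]$. Put
\[
\tau:=\Theta(r),\qquad\rho:=R-r,\qquad h:=\min\{\rho/p,\ r/16\}.
\]
Then
\begin{equation}\label{eq:sel}
\Theta(s)\le\tau\,\frac sr\Big(\frac\rho{R-s}\Big)^p,\qquad1\le s<R .
\end{equation}
For each fixed $s$ this gives $\liminf_{R\to\infty}\tau/r\ge\Theta(s)/s$. Hence $\tau/r\to\infty$. It follows that $r\to\infty$, and that $\tau=\log\max_{|\beta|=r}|H'(\beta)|$ for large $R$. Taking $s=1$ shows that $\rho\ge1/\tau$ for $R\ge2$. Thus $\log r$ and $\log^+(1/h)$ are $o(\tau)$. From \eqref{eq:sel} we also read off
\begin{equation}\label{eq:sel2}
\Theta(r-h)\le\tfrac{15}{16}\tau,\qquad\Theta(r+2h)\le18\tau,\qquad\Theta(r+ph/2)\le p2^p\tau .
\end{equation}

\medskip\noindent
$\circ$ \emph{Step 2: an upper bound on $B$.} We show that
\begin{equation}\label{eq:upper}
\log B\le C\tau\qquad\text{for large }R .
\end{equation}
The idea, in the spirit of Beurling \cite{Beu}, is that $D$ cannot decay along a ray much faster than it grows elsewhere.

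We first claim that, for large $s$ and every interval $A\subset[s/2,s]$ of length at least $s/36$,
\begin{equation}\label{eq:start}
\max_A\log|D|\ge-C\Theta(s).
\end{equation}
Let $f:=\log|D(\beta)/(1+\beta)^2|-C$, with $C$ so large that $f\le0$ on $i\R$. Fix a real $\beta_0>0$ with $D(\beta_0)\neq0$, and consider the half-disc $\Hb\cap\{|\beta|<s\}$ slit along $A$. Seen from $\beta_0$, the semicircle has harmonic measure at most $C/s$, and $A$ has harmonic measure at least $1/(Cs)$. To see this, rescale by $s$. The rescaled slit contains one of finitely many fixed intervals, and a positive harmonic function that vanishes on the diameter is comparable to $\re\beta$ near $0$. By \eqref{eq:maj},
\[
f(\beta_0)\le\frac{C\Theta(s)}s+\frac{\min\{0,\max_Af\}}{Cs}.
\]
As $\Theta(s)\ge s$, this proves \eqref{eq:start}.

Next we carry this bound to the interval $[r,r+h]$. Let $b:=r+2h$ and $d_k:=2^kh$, and define $n\ge0$ by $r/32<d_n\le r/16$. For $0\le k\le n$ put
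\[
A_k:=[b-2d_k,\,b-d_k],\qquad s_k:=b-d_k/2,\qquad v_k:=\max_{A_k}\log|D| .
\]
Note that $A_0=[r,r+h]$. We have
\begin{equation}\label{eq:decay}
\Theta(s_k)\le C\,2^{-kp_0}\tau,\qquad0\le k\le n .
\end{equation}
For $k\le2$ this follows from \eqref{eq:sel2}. If $3\le k\le n$, then $h<r/16$, so $h=\rho/p$. Also $s_k\le r-2^{k-2}h$. Thus \eqref{eq:sel} gives $\Theta(s_k)\le\tau(1+2^{k-2}/p)^{-p}\le\tau(1+2^{k-2}/p_0)^{-p_0}$, which proves \eqref{eq:decay}.

For $k<n$, the disc with diameter $[b-5d_k,s_k]$ lies in $\Hb$ and contains $A_k\cup A_{k+1}$. The two-constants theorem and \eqref{eq:maj} give $v_{k+1}\le\omega v_k+C\Theta(s_k)$. By \eqref{eq:start}, $v_n\ge-C\Theta(s_n)$. Combining these with \eqref{eq:decay} and $2^{p_0}\ge2/\omega$,
\[
v_0\ge\omega^{-n}v_n-C\sum_{k<n}\omega^{-k-1}\Theta(s_k)\ge-C\tau .
\]
On the other hand, for large $R$ we have $\max\{\Phi,\tilde\Phi\}\ge B/3\ge C_0\jb^2$ on $A_0$. Since $D$ is real there, Lemma~\ref{lem:close} gives $v_0\le\log(Cr)-\frac12\log B$. This proves \eqref{eq:upper}.

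\medskip\noindent
$\circ$ \emph{Step 3: $H'$ is small where $\re K$ or $\re\tilde K$ is large.} Let $r_1:=r+ph/4$ and $r_2:=r+ph/2$, so that $r_2\le pr$. Put $w:=\max\{\re K,\re\tilde K\}$ and
\[
P:=\{\beta:\ |\beta|<r_2,\ w(\beta)>\Lambda\},\qquad\Lambda:=Cr_2^2 .
\]
Here $C$ is so large that $P\subset\Hb$ and Lemma~\ref{lem:close} applies at every point of $P$. The set $\{z:|e^{tz}-1|\le\frac12\}$ is a disjoint union of translates of one compact set. Hence $D$ has oscillation at most $C$ on each connected component of $P$, and $H$ has oscillation at most $Cr_2^2$ there. Since $w$ is subharmonic, the closure of each component meets the circle $|\beta|=r_2$.

Take $\zeta\in P$ with $|\zeta|\le r_1+h$. As $p\ge8$, the disc $|\beta-\zeta|<h$ lies in $|\beta|<r_2$. The component of $\zeta$ therefore meets every circle $|\beta-\zeta|=s$ with $0<s<h$, and on this component $|H-H(\zeta)|\le Cr_2^2$. On the whole disc, $\log|H-H(\zeta)|\le3p2^p\tau$ by \eqref{eq:maj} and \eqref{eq:sel2}. For $0<\eta<\frac12$, (F2) gives
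\[
\log|H(\beta)-H(\zeta)|\le\log(Cr_2^2)+\frac4\pi\sqrt{2\eta}\cdot3p2^p\tau,\qquad|\beta-\zeta|\le2\eta h .
\]
Fix $\eta=\eta(p)$ so small that the right side is at most $\tau/4$ for large $R$. By Cauchy's estimate, for large $R$,
\begin{equation}\label{eq:near}
\log|H'(\beta)|\le\tau/2\qquad\text{if }|\beta|<r_1\text{ and }\operatorname{dist}(\beta,P)<\eta h .
\end{equation}
At any other point $\beta$ with $|\beta|<r_1$, we have $\re K\le\Lambda$ on the disc of radius $\eta h$ around $\beta$. Carath\'eodory's inequality then gives
\begin{equation}\label{eq:far}
|K'(\beta)|\le\frac{2(\Lambda-\re K(\beta))}{\eta h},
\end{equation}
and the same holds for $\tilde K$.

\medskip\noindent
$\circ$ \emph{Step 4: a lower bound on $B$.} For large $R$ we have $B\ge\Lambda$. On $\{|\beta|<r_1\}\setminus P$ define
\[
g:=H'\cdot\frac B{2B-K}\cdot\frac B{2B-\tilde K}.
\]
On this set $|2B-K|\ge\max\{B,\Lambda-\re K\}$, and likewise for $\tilde K$. Hence $|g|\le|H'|$, and $|g|\le4B/(\eta h)$ wherever \eqref{eq:far} holds.

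Put $v:=\max\{\log|g|,\tau/2\}$ off $P$, and $v:=\tau/2$ on $P$. By \eqref{eq:near}, $v$ is constant within distance $\eta h$ of $P$. So $v$ is subharmonic in $|\beta|<r_1$, and $M(s):=\max_{|\beta|=s}v(\beta)$ is convex in $\log s$. For large $R$,
\[
M(r-h)\le\tfrac{15}{16}\tau,\qquad M(r)\ge\tfrac{31}{32}\tau,\qquad M(s)\le\log B+\tau\quad(s<r_1).
\]
The first bound comes from \eqref{eq:sel2}, and the third from $|g|\le4B/(\eta h)$. For the second, take a point on $|\beta|=r$ where $\log|H'|=\tau$. It is not in $P$, by \eqref{eq:near}. Both denominators have modulus at most $3B$ there, so $v\ge\tau-\log9$.

Write $y:=h/r\le1/16$. By convexity, and because $\log(1+py/4)/y$ decreases in $y$,
\[
\log B+\tau\ \ge\ \frac\tau{32}\cdot\frac{\log(1+py/4)}{-\log(1-y)}\ \ge\ \frac\tau{32}\cdot\frac{\log(1+py/4)}{2y}\ \ge\ \frac\tau4\log\Big(1+\frac p{64}\Big).
\]
The constant in \eqref{eq:upper} does not depend on $p$. Taking $p$ large, and then $R$ large, we reach a contradiction.
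\end{proof}

\begin{lemma}\label{lem:supp}
Let $a:=\limsup_{\beta\to+\infty}\beta^{-1}\log|D(\beta)|$. If $a\le-z$ for some $0<z<\infty$, then $X\sim_z\tilde X$. If $a=-\infty$, then $X\eqd\tilde X$.
\end{lemma}

\begin{proof}
By Prop.~\ref{prop:type}, (F1) applies to $D(\beta)/(1+\beta)^2$. It gives $|D(\beta)|\le C\jb^2e^{-z\re\beta}$ on $\overline\Hb$, with $C$ independent of $z$. If $a=-\infty$, let $z\to\infty$.

In general, $D(\beta)e^{z\beta}/(1+\beta)^3$ belongs to the Hardy space $H^2(\Hb)$. By the Paley--Wiener theorem, the restriction of $D$ to $i\R$ is the Fourier transform of a tempered distribution supported in $(-\infty,-z]$. By the L\'evy--Khintchine formula, this distribution equals $\Pi-\tilde\Pi$ away from the origin. This is \eqref{eq:sim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

The `if' part of (i) is clear. For that of (ii), use the coupling \eqref{eq:couple} with $z=m$. If $c\ge0$, the workload is at most $m$ on $[0,t]$. Every jump of $J$ or $\tilde J$ then empties the queue, and the two workload paths coincide. If $c<0$, then $\Q_t=(x+X_t)^+$, and both workloads vanish at time $t$ once such a jump has occurred.

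Conversely, assume $\Q_t\eqd\tilde\Q_t$. Since $x+\tilde X_t\le\tilde\Q_t$, we have $\tilde X\in\mathscr E$, so Section~\ref{sec:growth} applies. Since $m=\tilde m>0$, \eqref{eq:m} gives $c=\tilde c$. By Lemma~\ref{lem:supp} it suffices to prove that $a\le-m$, where $m=\infty$ is allowed. Below, $\beta$ is real and tends to infinity, and we write $\Phi$ for $\Phi(\beta)$.

\medskip\noindent
$\circ$ \emph{Case 1: one of the inputs has upward jumps.} Say it is $X$. Then $\Phi\ge e^{\varepsilon\beta}$ for some $\varepsilon>0$ and all large $\beta$. Lemma~\ref{lem:close} gives $a\le-\varepsilon/2$, and in particular $\tilde\Phi=\Phi+o(1)$. Suppose that $a>-\infty$. By Lemma~\ref{lem:supp} we have the coupling \eqref{eq:couple} with $z=-a$. We use it to improve the decay rate of $D$.

As $V\ge1$, \eqref{eq:real} for the two inputs gives
\[
tD(\beta)=\log\tilde V(\beta,\tilde\Phi)-\log V(\beta,\Phi)+O(\beta e^{-t\Phi}).
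\]
By Lemma~\ref{lem:rep}(a), $|\partial_q\tilde V(\beta,q)|\le q^{-1}\int e^{-qs/2}\dd\tilde G_s(\beta)\le C\beta q^{-3/2}$ for $q\ge2$. Replacing $\tilde\Phi$ by $\Phi$ in the first term therefore costs only $o(1)|D(\beta)|$. Hence
\begin{equation}\label{eq:boot}
|D(\beta)|\le C\,\big|\log\tilde V(\beta,\Phi)-\log V(\beta,\Phi)\big|+C\beta e^{-t\Phi}.
\end{equation}

Now use \eqref{eq:V} with $q=\Phi$. Parts (a) and (d) of Lemma~\ref{lem:rep}, applied with initial workload $0$, give $1/\E e^{\beta I}\le1+C\beta q^{-1/2}\to1$. So the numerator and the denominator in \eqref{eq:V} tend to $1$, for both inputs.

Let $\lambda$ be the jump rate of $J$. If $J$ does not jump before $T$, then $I=\tilde I$. Otherwise both $I$ and $\tilde I$ are at most $\xi:=\min\{0,Y_T+a\}$. On $(-\infty,\xi]$, the functions $y\mapsto e^{\beta y}$ and $y\mapsto e^{\beta\max\{y,-x\}}$ have oscillation at most $e^{\beta\xi}\le e^{(\beta-1)(Y_T+a)}$. So the two numerators, and also the two denominators, differ by at most
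\[
\E\big[\lambda T\,e^{(\beta-1)(Y_T+a)}\big]=\frac{\lambda q\,e^{(\beta-1)a}}{\big(q-\Phi_Y(\beta-1)\big)^2},
\]
where $\Phi_Y\le\Phi+\lambda$ is the cumulant of $Y$. This formula is valid because convexity gives $\Phi(\beta-1)\le(1-1/\beta)q$, so that $q-\Phi_Y(\beta-1)\ge q/(2\beta)$ for large $\beta$. Thus \eqref{eq:boot} yields
\[
|D(\beta)|\le C\beta^2e^{a\beta}/\Phi+C\beta e^{-t\Phi}\le C\beta^2e^{(a-\varepsilon)\beta}.
\]
This contradicts the definition of $a$. Hence $a=-\infty$.

\medskip\noindent
$\circ$ \emph{Case 2: no upward jumps, and $0<c\le\infty$.} If $x>0$, then \eqref{eq:ratio} and \eqref{eq:G1} give $|D(\beta)|\le C\beta e^{-\beta x}$. By Lemma~\ref{lem:supp} and \eqref{eq:Z}, $Z^{(q)}(x)=\tilde Z^{(q)}(x)$ for all $q>0$. If $x=0$, both sides equal $1$. Put
\[
\Xi(q):=\int_1^q\frac{e^{tu}}u\,Z^{(u)}(x)\,\dd u .
\]
By \eqref{eq:real} and \eqref{eq:sn}, both $\Xi(\Phi(\beta))$ and $\Xi(\tilde\Phi(\beta))$ have derivative $F_t(\beta)/\beta+O(1)$. Hence $\Xi(\Phi)-\Xi(\tilde\Phi)=O(\beta)$.

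We have $\Phi=O(\beta^2)$ and $\Phi'=O(\beta)$. Since $V\ge1$, \eqref{eq:sn} gives $Z^{(u)}(x)\ge e^{\beta x}/(C\beta^2)$ at $u=\Phi$, and likewise at $u=\tilde\Phi$. By \eqref{eq:pis}, $Z^{(u)}(x)$ is monotone in $u$, so the bound also holds between these two points. The mean value theorem now gives
\[
|D(\beta)|\le C\beta^5\exp\big(-\beta x-t\min\{\Phi,\tilde\Phi\}\big).
\]
Therefore $a\le-(x+ct)=-m$.

\medskip\noindent
$\circ$ \emph{Case 3: $c\le0$.} Both inputs are nonincreasing. So $\Q_t=(x+X_t)^+$ and $0\le F_t(\beta)-e^{\beta x+t\Phi}\le1$, and the same holds for $\tilde X$. Hence $|e^{tD(\beta)}-1|\le e^{-\beta x-t\tilde\Phi}=e^{-(m+o(1))\beta}$, and $a\le-m$. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

\begin{lemma}\label{lem:rigid}
If $\Phi\in\Nv$ and $F_t\in\Nv$, then $\Q_t$ is bounded.
\end{lemma}

\begin{proof}
Let $\Phi^*$ and $F^*$ be the quotients of bounded analytic functions in $\Hb$ whose boundary values are $\Phi$ and $F_t$. We first show that, away from their poles,
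\begin{equation}\label{eq:star}
F^*(\beta)=e^{\beta x+t\Phi^*(\beta)}\big(1+\Gamma(\beta,\Phi^*(\beta))\big).
\end{equation}
By Lemma~\ref{lem:rep}, the difference of the two sides is analytic off the poles and has nontangential limit $0$ almost everywhere. We use Privalov's construction. For almost every $\xi\in\R$ there is an integer $n$ such that $|\Phi^*|,|F^*|\le n$ on the triangle $\{|\im\beta-\xi|<\re\beta<1/n\}$. Choose $n$, and a compact set of such $\xi$ with positive measure and diameter less than $1/n$. The union of the corresponding triangles is a Jordan domain with rectifiable boundary, on which the difference is bounded and analytic. By (F3) it vanishes there. Since $\Hb$ with the poles removed is connected, \eqref{eq:star} follows.

By \eqref{eq:star} and \eqref{eq:G1},
\begin{equation}\label{eq:low}
|F^*(\beta)|\ge\tfrac12e^{t\re\Phi^*(\beta)}\qquad\text{whenever }\re\Phi^*(\beta)\ge C\jb^2 .
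\end{equation}
If $\Phi^*$ had a pole at $\beta_0$, then $\re\Phi^*(\beta)\ge1/(C|\beta-\beta_0|)$ along some segment ending at $\beta_0$. By \eqref{eq:low}, $F^*$ could not be meromorphic at $\beta_0$. So $\Phi^*$ is analytic in $\Hb$, and by \eqref{eq:star} so is $F^*$. Let $U$ be a positive harmonic majorant of $\log^+|F^*|$. By \eqref{eq:low},
\[
\re\Phi^*\le C\jb^2+U/t .
\]

On any half-disc $\Hb\cap\{|\beta|<s\}$, the function $\re\Phi^*$ thus has a positive harmonic majorant. Hence $\Phi^*$ is there a difference of two analytic functions with nonnegative real part. After a conformal map onto the disc, (F4) shows that $|\Phi^*|^{1/2}$ is at most the Poisson integral of its integrable boundary values. On the diameter these values are $|\Phi|^{1/2}$, which is bounded. So $\Phi^*$ is bounded near every point of $i\R$, and by \eqref{eq:star} so is $F^*$.

Since $\Q_t\ge0$, the transform $F_t$ is bounded and analytic in the left half-plane. It has the same boundary values as $F^*$, so by Morera's theorem the two combine into an entire function. A distribution whose characteristic function is entire has all exponential moments, and so $F^*(\beta)=\E_xe^{\beta\Q_t}$ for $\beta>0$. Harnack's inequality gives $U(\beta)\le\beta U(1)$ for real $\beta\ge1$. Thus $\E_xe^{\beta\Q_t}\le e^{\beta U(1)}$ for all $\beta\ge1$, and $\Q_t\le U(1)$ almost surely.
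\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Suppose that $D\not\equiv0$ on $i\R$, and write $f_i:=F_{S_i}$. The field $\Nv$ contains $e^{\beta x}$ and every function $N$ from \eqref{eq:step}. Therefore
\begin{equation}\label{eq:three}
(q_1-\Phi)f_1\in\Nv,\qquad(q_2-\Phi)f_2-q_2f_1\in\Nv,\qquad(q_3-\Phi)f_4-q_3f_3\in\Nv,
\end{equation}
and the same holds for $\tilde X$.

Assume that $f_1=\tilde f_1$ and $f_2=\tilde f_2$. Subtracting the relations for the two inputs gives $Df_1\in\Nv$ and $Df_2\in\Nv$. All functions involved are continuous, and $f_i(0)=1$. We use three times that a nonzero element of $\Nv$ is nonzero almost everywhere. Applied to $(q_1-\Phi)f_1$, it gives $f_1\ne0$ a.e. Applied to $Df_1$, it then gives $D\ne0$ a.e. Applied to $Df_2$, it gives $f_2\ne0$ a.e.

Hence $g:=f_1/f_2=(Df_1)/(Df_2)$ is a nonzero element of $\Nv$. The first two relations in \eqref{eq:three} now say that $(q_1-\Phi)f_2$ and $(q_2-\Phi-q_2g)f_2$ belong to $\Nv$. So does their difference,
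\[
(q_1-q_2+q_2g)\,f_2 .
\]
The first factor lies in $\Nv$, and it is nonzero because it tends to $q_1$ at the origin. Thus $f_2\in\Nv$, and consequently $\Phi\in\Nv$ and $D\in\Nv$. This proves the last assertion of the theorem.

If also $f_3=\tilde f_3$ and $f_4=\tilde f_4$, the third relation in \eqref{eq:three} gives $Df_4\in\Nv$, and so $f_4\in\Nv$. Because $\Phi\in\Nv$, \eqref{eq:step} shows that $F_{S+T}\in\Nv$ implies $F_S\in\Nv$. Removing the three exponential terms from $S_4=t+T_1+T_2+T_3$ one at a time, we obtain $F_t\in\Nv$. By Lemma~\ref{lem:rigid}, $\Q_t$ is bounded. This contradicts $X\notin\mathscr B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

$\circ$ \emph{Part (i).} Let $w_k:=e^{-\gamma k}(1+k)^{-2}$ for $k\ge0$. Let $\mathcal W$ be the Banach space of real sequences with norm $\|f\|:=\sup_k|f_k|/w_k$. As $w*w$ is bounded by a multiple of $w$, convolution is continuous on $\mathcal W$.

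Consider the input that jumps by $k\ge1$ at rate $\varepsilon\pi_k/t$ and by $-1$ at rate $\varepsilon\lambda/t$. The distribution of $\Q_t$ is $e^{\varepsilon\mathcal A}\delta_0$, where
\[
\mathcal Af:=\pi*f-\Big(\sum_{k\ge1}\pi_k\Big)f+\lambda(\mathcal Rf-f),\qquad\mathcal Rf:=(f_0+f_1,f_2,f_3,\dots).
\]
For $\pi\in\mathcal W$ with $\pi_0=0$, the operator $\mathcal A$ is bounded on $\mathcal W$ and is a continuous affine function of $\pi$. For fixed $\lambda$, the map
\[
(\pi,\varepsilon)\longmapsto\Big(\sum_{j\ge1}\frac{\varepsilon^{j-1}}{j!}(\mathcal A^j\delta_0)_k\Big)_{k\ge1}
\]
is therefore smooth, and it equals $(\pi_k)_{k\ge1}$ at $\varepsilon=0$. By the implicit function theorem, for all small $\varepsilon>0$ it takes the value $(w_k)_{k\ge1}$ at some $\pi$ with $|\pi_k-w_k|\le w_k/2$ for $k\ge1$. This $\pi$ is positive, and the resulting input satisfies $\E e^{\gamma X_1}<\infty$ and
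\[
\Pb_0(\Q_t=k)=\varepsilon w_k,\qquad k\ge1 .
\]
This distribution does not involve $\lambda$. Take two values of $\lambda$ larger than $2\sum_kkw_k$, so that both means are negative, and a common small $\varepsilon$.

\medskip\noindent
$\circ$ \emph{Part (ii).} Let $q_1,\dots,q_n$ be the rates. For a Borel function $f$ with $|f|\le1$ that vanishes near $0$, let $\tilde X$ have the cumulant
\[
\tilde\Phi(\beta):=\Phi(\beta)+\int(e^{\beta y}-1)f(y)\,\Pi(\dd y).
\]
We require that $D$ vanish to order $n$ at each point $\Psi(q_i)$. These are finitely many homogeneous linear conditions on $f$. As the support of $\Pi$ is infinite, they have a solution with $f\Pi\ne0$. Then $\Psi-\tilde\Psi$ vanishes to order $n$ at each $q_i$.

By \eqref{eq:pis}, for $\beta\in i\R$ and initial workload $y=0$,
\begin{equation}\label{eq:jet}
\int_0^\infty e^{-qs}\big(\E_ye^{\beta\Q_s}-\E_ye^{\beta\tilde\Q_s}\big)\dd s
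=\frac{Z^{(q)}(y)}q\Big(\frac{\Psi(q)}{\Psi(q)-\beta}-\frac{\tilde\Psi(q)}{\tilde\Psi(q)-\beta}\Big).
\end{equation}
The right side vanishes to order $n$ at each $q_i$. The density of $T_1+\dots+T_k$ is a linear combination of the functions $s^je^{-q_is}$ with $j<n$. So the two workloads have the same distribution at this epoch.

\medskip\noindent
$\circ$ \emph{Part (iii).} Proceed as in (ii) with $n=3$, and require in addition that $f$ vanish above $-ct$ and that $\int f\,\dd\Pi=0$. Then $X\sim_{ct}\tilde X$. By \eqref{eq:Z}, the scale functions of the two inputs agree on $[0,ct)$, so \eqref{eq:jet} holds for all $y\in[0,ct]$. By Thm.~\ref{thm:one}(ii), $\Q_t$ and $\tilde\Q_t$ have the same distribution, which is concentrated on $[0,ct]$. The Markov property at time $t$ gives the claim for $S_3$ and $S_4$, and the case $y=0$ gives it for $S_1$ and $S_2$. \qed

\section{Conclusion and Discussion}\label{sec:concl}

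For a queue with known initial content and unbounded workload, four marginal distributions determine the L\'evy input, and one is enough if the upward jumps have all exponential moments. Deterministic and exponential epochs play different roles. Sums of exponential variables approximate a deterministic time well when the aim is to compute the workload \cite{SBM}. For the inverse problem they do not replace it: the inputs of unbounded variation in Thm.~\ref{thm:limits}(ii) are determined by $\Q_t$, but by no finite number of successive exponential epochs.

Several questions remain. We do not know whether finitely many \emph{deterministic} times determine every input outside $\mathscr B$, or whether the number four in Thm.~\ref{thm:four} can be lowered. Our results also concern identifiability only, and they provide neither an estimator nor a rate of convergence. The proof of Thm.~\ref{thm:one} recovers the downward jumps from exponentially small corrections to a transform. This suggests that estimating them from marginal data is severely ill-posed, and it would be useful to quantify this.

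\end{document}
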